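# Tight Competitive Ratios for Scheduling Multi-Server Jobs with Power-of-Two Server Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online preemptive scheduling of multi-server jobs on $K$ servers in slotted time, with the objective of minimizing the total flow time. Both $K\ge2$ and the number of servers that each job needs are powers of two. For jobs of unit size, Vaze (2024) placed the optimal competitive ratio between $\Omega(K)$ and $K+1$. We show that the optimal deterministic ratio is exactly $K/2$. We also show that the optimal randomized ratio, against an oblivious adversary, lies between $(2-\sqrt3)K$ and $(2-\sqrt3)K+15$.

For integer job sizes of at most $w_{\max}$, the earlier bounds were $\Omega(\max\{K,\log w_{\max}\})$ and $O(K\log(Kw_{\max}))$. We prove that the optimal ratio is $\Theta(K\log(2+w_{\max}/K))$, with or without randomization.

Finally, for unit sizes, we show that exactly $2K-2$ servers are necessary and sufficient for an online algorithm to match the offline optimum on $K$ servers. For unit sizes and $h<K$ extra servers, the optimal ratio is $\Theta(K/(h+1))$.

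## 1 Introduction

A job in a computing cluster often holds several servers at once, and makes no progress unless it gets all of them. In the *multi-server job* model, each arriving job reveals its size (processing time) and its server need. In every slot, the scheduler selects jobs whose needs add up to at most $K$. To keep the flow time small, it should both finish many jobs quickly and avoid idling servers. These two aims conflict when the needs differ.

Most results for this model assume stochastic input. The ServerFilling policy [2] keeps all servers occupied whenever the jobs present need at least $K$ servers, provided that $K$ and all needs are powers of two. Its size-aware version, ServerFilling-SRPT [3], has optimal mean response time in heavy traffic. Waiting times in many-server scaling regimes are bounded in [4].

For worst-case input in which every job needs one server, Leonardi and Raz [5] showed that the shortest remaining processing time (SRPT) rule is $O(\log w_{\max})$-competitive, where $w_{\max}$ is the largest size. They also proved a matching lower bound for randomized algorithms. Recently, Lyakh [6] found exact ratios for a different multi-server problem, with five servers, no preemption, and constraints on arrivals and delays.

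The closest work is that of Vaze [1], which introduced the worst-case model used here. For unit sizes, it gives a lower bound of $\Omega(K)$ and an algorithm **RA** with ratio at most $K+1$. It also shows that $2K$ servers suffice to match the offline optimum on $K$ servers. For unequal sizes, it gives the bounds $\Omega(\max\{K,\log w_{\max}\})$ and $O(K\log(Kw_{\max}))$. It asks which of these two bounds is loose, and how many extra servers are needed for ratio $1$ or for a given ratio $r$.

### 1.1 Our Contributions

Unless stated otherwise, $K\ge2$ and all needs are powers of two. Randomized algorithms face an oblivious adversary.

- For unit sizes, the optimal deterministic ratio is exactly $K/2$, and **RA** attains it (Theorems 2 and 7).

- For unit sizes, a new randomized algorithm **RA-Pad** has ratio at most $(2-\sqrt3)K+15$ when $K\ge4$. No randomized algorithm has ratio below $(2-\sqrt3)K\approx0.268K$ (Theorems 3 and 10). For $K=2$, **RA** already has ratio $1$.

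- For sizes in $\{1,\dots,w_{\max}\}$, the optimal deterministic and randomized ratios are both $\Theta(K\log(2+w_{\max}/K))$, with absolute constants (Theorems 16 and 17). Thus neither bound of [1] is tight in general. The upper bound improves by a factor of order $\log K$ when $w_{\max}=O(K)$, and the lower bound improves by a factor of order $K$ when $w_{\max}\ge2^K$.

- For unit sizes, the least number of servers that allows ratio $1$ is exactly $2K-2$. This result also holds for arbitrary needs in $\{1,\dots,K\}$ (Theorem 14). For unit sizes, power-of-two needs and $h<K$ extra servers, the optimal ratio is $\Theta(K/(h+1))$ (Theorem 15).

The proofs are self-contained. Ideas taken from earlier work are credited where they are used.

## 2 System Model

Time consists of slots $t=1,2,\dots$, and the number of servers $K\ge2$ is a power of two. An input is a finite set $\mathcal J$ of jobs. Job $j$ arrives at the start of slot $a_j$ and reveals its size $w_j\in\{1,\dots,w_{\max}\}$ and its need $s_j\in\{1,2,4,\dots,K\}$. In each slot, a set of jobs with total need at most $K$ is processed. Job $j$ departs at the end of the $w_j$-th slot in which it is processed. Preemption and migration are free.

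The flow time of a job is the number of slots in which it is present, including its first and last. Let $F_{\mathcal A}$ be the total flow time of algorithm $\mathcal A$, and let $\mathsf{OPT}$ be an optimal offline schedule on $K$ servers. An online algorithm is *$c$-competitive* if $\mathbb E F_{\mathcal A}\le cF_{\mathsf{OPT}}$ for every input. Its competitive ratio is the least such $c$.

We write $t^-$ for the start of slot $t$, after its arrivals, and $t^+$ for its end. Let $n(t)$ and $q(t)$ be the numbers of jobs present at $t^-$ and at $t^+$, and let $p(t)$ be the number of jobs processed in slot $t$. Then

$$F_{\mathcal A}=\sum_t n(t)=|\mathcal J|+\sum_t q(t),\qquad \sum_t p(t)=\sum_j w_j\le F_{\mathsf{OPT}}. \tag{1}$$

The *volume* $v_j$ of a job is its need times its remaining size. Let $V$ be the total volume of the jobs present, and let $V_{\le x}$ be the total volume of those with $v_j\le x$. A star marks the corresponding quantity for $\mathsf{OPT}$. We put

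$$\Delta_x(t)=V_{\le x}(t^+)-V^*_{\le x}(t^+),\qquad \Delta_x(0)=0.$$

A job of unit size is called *narrow* if its need is $1$, and *wide* if its need is $K$. In Sections 4–7 all sizes are $1$, so volume equals need. We also use the constants

$$\gamma=2-\sqrt3,\qquad \beta=\sqrt3-1,\qquad B=\lfloor\beta K\rfloor .$$

They satisfy $\gamma=1-\beta=\beta^2/2>1/4$ and $1\le B\le K-1$.

## 3 WarmUp

Suppose that $K-1$ narrow jobs arrive in slot $1$, and that one wide job arrives in every slot for a long time. Keeping the narrow jobs waiting costs $K$ per slot. Processing them first idles one server once, and then costs $2$ per slot. The second choice is better by a factor of $K/2$ on this input. However, idle capacity can accumulate over many such choices, and the next lemma limits the backlog that a competitive algorithm may have. It uses the standard device of appending a long stream of jobs, as in [1, 5].

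**Lemma 1.** *Let $s\le K$ be a power of two. Let $\mathcal A$ be $c$-competitive on a class of inputs that is closed under adding unit-size jobs of need $s$. Consider an input of this class with no arrival after slot $T$, and suppose that some schedule has at most $b$ jobs at $T^+$. Then the jobs that $\mathcal A$ has at $T^+$ satisfy*

$$\mathbb E\sum_j\min\{v_j,s\}\le c(K+bs).$$

*Proof.* Add $K/s$ unit-size jobs of need $s$ in each of the slots $T+1,\dots,T+L$. Let $\Phi=\sum_j\min\{v_j,s\}$, summed over the jobs of $\mathcal A$. In each added slot, arrivals raise $\Phi$ by $K$ and processing lowers it by at most $K$. Hence $n(t)\ge\Phi(T^+)/s$ in all these slots.

An offline schedule can follow the given schedule until $T^+$, process the added jobs on arrival, and finish the others afterwards. Its flow time is at most $L(b+K/s)$ plus a term independent of $L$. Divide by $L$ and let $L\to\infty$. ∎

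Our upper bounds use two observations. First, arrivals add the same amount to $V_{\le x}$ and to $V^*_{\le x}$, and processing lowers $V^*_{\le x}$ by at most $K$ in a slot. Therefore

$$V_{\le x}(t^-)-V^*_{\le x}(t^-)=\Delta_x(t-1),\qquad \Delta_x(t)\le\Delta_x(t-1)+K-\big(V_{\le x}(t^-)-V_{\le x}(t^+)\big). \tag{2}$$

Second, $\int_v^\infty v x^{-2}\,dx=1$ for every $v>0$. So at any moment,

$$\text{number of jobs present}=\int_0^\infty\frac{V_{\le x}}{x^2}\,dx. \tag{3}$$

This is the work integral number equality of [7], which is also used in [3].

## 4 Lower Bound

**Theorem 2.** *Every deterministic online algorithm has competitive ratio at least $K/2$, even if all sizes are $1$ and all needs are $1$ or $K$.*

**Theorem 3.** *Every randomized online algorithm has competitive ratio at least $(2-\sqrt3)K$ on the same inputs.*

As in [1], we mix narrow jobs with a stream of wide jobs. The new step is to first lead the algorithm to a point after which it almost never idles a server. From then on, its number of narrow jobs is determined modulo $K$.

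**Lemma 4.** *Let $\mathcal A$ be $c$-competitive on inputs consisting of narrow and wide jobs, and let $\delta>0$. There is a random integer $D\ge0$, constant if $\mathcal A$ is deterministic, such that*

$$1+\mathbb E[(D+m)\bmod K]\le2c+K\delta\qquad(m=0,\dots,K-1), \tag{4}$$

$$1+\mathbb E[D\bmod K]\le c+K\delta. \tag{5}$$

*Proof of Theorem 2.* Choose $m$ with $(D+m)\bmod K=K-1$. Then (4) gives $K\le2c+K\delta$, and $\delta$ is arbitrary. ∎

Theorem 3 follows from a weighted sum of (4) and (5), which is computed in Appendix A.

*Proof of Lemma 4.* For $0\le m<K$ and $L\ge1$, an *$(m,L)$-round* consists of $L+1$ slots with the following arrivals:

- one wide job in each of the first $L$ slots;
- $m$ narrow jobs in the first slot;
- $K-m$ narrow jobs in the last slot.

Call an input *balanced* if it is a concatenation of finitely many rounds. Let $\sigma$ be balanced, with $T$ slots. An offline schedule finishes $\sigma$ by $T^+$: it processes wide jobs on arrival, and the $K$ narrow jobs of each round in the last slot of that round.

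Let $D_\sigma$ be the volume that $\mathcal A$ has at $T^+$. The total volume of $\sigma$ is $KT$, so $D_\sigma$ is also the number of server-slots that $\mathcal A$ leaves idle in slots $1,\dots,T$. Lemma 1 with $s=K$ and $b=0$ gives $\mathbb E D_\sigma\le cK$. Hence the supremum of $\mathbb ED_\sigma$ over balanced inputs is finite. Fix a balanced $\sigma$ that comes within $\delta$ of this supremum, and put $D=D_\sigma$.

Append any $(m,L)$-round to $\sigma$. The result is balanced, so the expected number of idle server-slots in the new round is at most $\delta$. Thus, with probability at least $1-\delta$, no server idles in slots $T+1,\dots,T+L$. Now delete the arrivals of slot $T+L+1$, and call the resulting input $\sigma'$. The deletion does not affect the earlier decisions of $\mathcal A$.

If no server idles in these $L$ slots, then $\mathcal A$ has volume $D+m+K$ at the start of each of them. Put $r=(D+m)\bmod K$. The number of narrow jobs is then congruent to $r$ modulo $K$, and the total volume exceeds $r$. So at least $r+1$ jobs are present. Since $r+1\le K$,

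$$\mathbb EF_{\mathcal A}(\sigma')\ge L\,(1+\mathbb E r-K\delta).$$

An offline schedule can finish $\sigma$ by $T^+$, at a cost $C$ independent of $L$. It can then process the $m$ narrow jobs in slot $T+1$, and each wide job one slot after its arrival. Hence $F_{\mathsf{OPT}}(\sigma')\le C+m+2L$. If $m=0$, no wide job has to wait, and $F_{\mathsf{OPT}}(\sigma')\le C+L$. Letting $L\to\infty$ gives (4) and (5). ∎

*Discussion:* On balanced inputs, a competitive algorithm can afford only a bounded expected amount of idling. The remaining freedom is the distribution of the offset $D$. Inequality (5) requires $D\bmod K$ to be small, while (4) requires it to be hard to predict. The next two sections use the offset $0$ and a random offset, respectively.

## 5 Algorithm: RA

We state the rule for arbitrary sizes, since Section 8 uses it as well. It is the ServerFilling-SRPT policy of [3], run in slotted time.

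**Algorithm SF.** In slot $t$, order the jobs by non-decreasing volume, breaking ties arbitrarily.

1. If their total need is less than $K$, let $M(t)$ be the set of all jobs, and process all of them.
2. Otherwise, let $M(t)$ be the shortest prefix with total need at least $K$. Select jobs of $M(t)$ in non-increasing order of need until exactly $K$ servers are occupied, and process them.

Step 2 never overshoots [2]. Indeed, $K$ and all the needs selected so far are multiples of the next need, so the number of free servers is a multiple of it too. Note also that $M(t)$ has at most $K$ jobs, and that its total need is less than $2K$.

**Example 5.** Let $K=8$, and consider unit-size jobs with needs $1,1,2,2,4,8$. Then $M(t)$ consists of the first five jobs, and the jobs with needs $4,2,2$ are processed.

**Remark 6.** For unit sizes, **RA** [1] sorts the jobs by need and processes the earliest run of consecutive jobs with total need exactly $K$. If there is no such run, it processes the longest prefix that fits. This agrees with **SF**, up to exchanging jobs of equal need. In step 1 both rules process every job. In step 2, if $M(t)=\{1,\dots,k\}$, then **SF** selects a run $\{i,\dots,k\}$. A run that starts before $i$ and fits must end before $k$, so its total need is less than $K$. We therefore call **SF** by the name **RA** when all sizes are $1$.

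**Theorem 7.** *For unit sizes and power-of-two needs, the competitive ratio of **RA** is exactly $K/2$.*

### 5.1 Proof for Theorem 7

We need two bounds on volume. The first is essentially the one used in [1].

**Lemma 8.** *Under **RA**, for all $t$ and all $x>0$, we have $\Delta_x(t)\le K-1$ and $V(t^+)\le V^*(t^+)$.*

*Proof of Theorem 7.* A job of need $1$ contributes $2$ to $V+V_{\le1}$, and any other job contributes its need. Every contribution thus lies between $2$ and $K$. By Lemma 8, at time $t^+$,

$$2q(t)\le V+V_{\le1}\le V^*+V^*_{\le1}+K-1\le Kq^*(t)+K-1.$$

Since $2q(t)$ and $K$ are even, we may replace $K-1$ by $K-2$. Also, $p(t)\ge1$ whenever $q(t)>0$. Hence, in every slot,

$$q(t)\le\frac K2\,q^*(t)+\Big(\frac K2-1\Big)p(t).$$

Summing over $t$ and using (1),

$$F_{\mathbf{RA}}\le|\mathcal J|+\frac K2\sum_tq^*(t)+\Big(\frac K2-1\Big)|\mathcal J|=\frac K2F_{\mathsf{OPT}}.$$

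Theorem 2 gives the matching lower bound. ∎

*Proof of Lemma 8.* We use induction on $t$. If $V_{\le x}(t^-)\ge K$, then every job of $M(t)$ has need at most $x$. So $V_{\le x}$ drops by $K$, and (2) gives $\Delta_x(t)\le\Delta_x(t-1)$. Otherwise, $\Delta_x(t)\le V_{\le x}(t^+)\le K-1$.

For $x=K$ we have $V_{\le x}=V$, and in the second case all jobs are processed. Hence $\Delta_K(t)\le0$. ∎

*Discussion:* **RA** is an optimal deterministic online algorithm for every power of two $K$. The input described at the start of Section 3 is asymptotically a worst case for it.

## 6 Algorithm: RA-Pad

To improve on $K/2$, an algorithm must sometimes idle servers while jobs wait, without letting the loss accumulate. We measure the loss against a single server of speed $K$. Let $A(t)$ be the volume arriving in slot $t$, and define

$$Y(0)=0,\qquad Y(t)=(Y(t-1)-K)^++A(t),$$

where $z^+=\max\{z,0\}$. The value $Y(t)$ depends only on the input and can be computed online. By induction, every schedule on $K$ servers satisfies

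$$V(t^-)\ge Y(t),\qquad V(t^+)\ge(Y(t)-K)^+. \tag{6}$$

**Algorithm RA-Pad.** Before slot $1$, draw $U$ uniformly from $\{0,\dots,K-1\}$. Set $D=U$ if $U\le B$, and $D=0$ otherwise. In slot $t$:

1. If $V(t^-)\le K$, process all jobs.
2. Otherwise, add $d(t)=Y(t)+D-V(t^-)$ dummy narrow jobs and apply **RA** to the padded set. Process the real jobs that it selects, and discard all dummies.

Servers assigned to dummies stay idle. The quantities $V,p,q$ count real jobs only. Lemma 11 below shows that $0\le d(t)\le D$, so the algorithm is well defined.

**Example 9.** Let $K=8$ and $D=3$, and let five narrow jobs and one wide job arrive in slot $1$. **RA** processes the wide job. **RA-Pad** adds three dummies and processes the five narrow jobs.

**Theorem 10.** *For unit sizes, power-of-two needs and $K\ge4$, the competitive ratio of **RA-Pad** against an oblivious adversary is at most $(2-\sqrt3)K+15$.*

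### 6.1 Proof for Theorem 10

Call slot $t$ *busy* if $Y(t)>K$. This property does not depend on $D$. By (6), $q^*(t)\ge1$ in a busy slot. Define

$$G(t)=V(t^+)-(Y(t)-K)^+,\qquad \rho(t)=(Y(t)+D)\bmod K.$$

Then $G(0)=0$ and $V(t^-)=Y(t)+G(t-1)$.

**Lemma 11.** *For every value of $D$ and every slot $t$:*

1. *$0\le d(t)\le D$ whenever step 2 is used, and $0\le G(t)\le D$;*
2. *$\Delta_x(t)\le K+D$ for all $x\ge1$.*

**Lemma 12.** *In a busy slot, $q(t)\le\rho(t)+\frac K4(q^*(t)-1)+13p(t)$.*

**Lemma 13.** *$\mathbb ED\le\gamma K+\frac12$ and $\mathbb E\rho(t)\le2\gamma K+\frac12$.*

We first derive the theorem from these lemmas.

*Proof of Theorem 10.* We claim that every slot satisfies

$$\mathbb Eq(t)\le\gamma K\,q^*(t)+(\gamma K+14)\,\mathbb Ep(t). \tag{7}$$

If $Y(t)=0$, then $V(t^-)\le D<K$, and so $q(t)=0$.

If $Y(t)>0$, then a real job is present for every value of $D$. There are fewer than $K$ dummies, so $p(t)\ge1$. If the slot is not busy, then $q(t)\le V(t^+)=G(t)\le D$, and Lemma 13 gives (7). If it is busy, then Lemmas 12 and 13, together with $\gamma>1/4$, give

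$$\mathbb Eq(t)\le2\gamma K+\tfrac12+\gamma K(q^*(t)-1)+13\,\mathbb Ep(t),$$

which implies (7).

Summing (7) over $t$ and using (1),

$$\mathbb EF_{\textbf{RA-Pad}}\le\gamma K\sum_tq^*(t)+(\gamma K+15)|\mathcal J|\le(\gamma K+15)F_{\mathsf{OPT}}.\qquad∎$$

*Proof of Lemma 11.* By (6), $G(t)\ge0$. Assume inductively that $G(t-1)\le D$. If step 1 is used in slot $t$, then $G(t)=0$. If step 2 is used, then $d(t)=D-G(t-1)\in[0,D]$. The padded set has volume $Y(t)+D\ge V(t^-)>K$, and **RA** selects volume exactly $K$ from it. Thus $V(t^+)\le Y(t)+D-K$, and $G(t)\le D$. This proves the first part.

In a busy slot $\tau$, the number of idle servers is $G(\tau)-G(\tau-1)$. Hence any run of consecutive busy slots contains at most $D$ idle server-slots.

Let $t_0\le t$ be the last slot that is not busy or has $V_{\le x}(t_0^-)<K$. Put $t_0=0$ if there is no such slot. In every case $\Delta_x(t_0)\le K$, because a slot that is not busy ends with volume at most $D<K$.

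In each slot of $(t_0,t]$, step 2 is used and only jobs of need at most $x$ are selected. So $V_{\le x}$ drops by $K$ minus the number of idle servers. By (2), $\Delta_x(t)\le\Delta_x(t_0)+D\le K+D$. ∎

*Proof of Lemma 12.* We omit the argument $t$. Step 2 is used, since the slot is busy. Let $M$ be the prefix that **RA** forms in the padded set, and let $s$ be the need of its last job. The processed real jobs have needs at most $s$, and their total need is at least $K-D\ge\gamma K$. So $p\ge\gamma K/s$. Since $K+D\le\sqrt3K$ and $\sqrt3/\gamma<6.5$,

$$\frac{K+D}{s}\le6.5\,p. \tag{8}$$

*Case I: $s\ge4$.* The unselected jobs of the padded set have total volume $Y+D-K$. Those outside $M$ have needs that are multiples of $s$. Those inside $M$ have total need less than $s$, by the minimality of $M$. This total therefore equals $(Y+D)\bmod s$, which is at most $\rho$ because $s$ divides $K$. By (6), $Y-K\le V^*(t^+)\le Kq^*$. Hence, using (8),

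$$q\le\rho+\frac{Y+D-K}{s}\le\rho+\frac{K(q^*-1)}{s}+\frac{K+D}{s}\le\rho+\frac K4(q^*-1)+6.5\,p.$$

*Case II: $s\le2$.* Consider $V+2V_{\le1}+V_{\le2}$ at time $t^+$. A job of need $1$ or $2$ contributes $4$, and any other job contributes its need. Every contribution thus lies between $4$ and $K$. By (6) and Lemma 11, $V-V^*\le D$ and $\Delta_1,\Delta_2\le K+D$. Therefore

$$4q\le Kq^*+D+3(K+D).$$

Equivalently, $q\le\frac K4(q^*-1)+K+D$. By (8), $K+D\le13p$. ∎

*Proof of Lemma 13.* We have

$$\mathbb ED=\frac{B(B+1)}{2K}\le\frac{\beta^2K+\beta}{2}\le\gamma K+\tfrac12.$$

Let $m=Y(t)\bmod K$. Then $\mathbb E\rho(t)=m+\mathbb ED-K\Pr[D\ge K-m]$. Since $B+1>\beta K$,

$$K\Pr[D\ge K-m]=(B+1-K+m)^+\ge m-\gamma K.$$

Hence $\mathbb E\rho(t)\le\mathbb ED+\gamma K$. ∎

*Discussion:* One random integer, drawn before the input starts, lowers the leading constant from $1/2$ to $2-\sqrt3$. By Theorem 3, no other use of randomness lowers it further.

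## 7 Resource Augmentation

We now give the online algorithm more servers than $\mathsf{OPT}$, in the spirit of [8]. The offline schedule still has $K$ servers, and all needs are at most $K$.

**Theorem 14.** *Let $K\ge2$ be any integer, and let all sizes be $1$.*

1. *With $2K-2$ servers, a deterministic online algorithm has flow time at most $F_{\mathsf{OPT}}$ on every input with needs in $\{1,\dots,K\}$.*
2. *With fewer than $2K-2$ servers, no deterministic or randomized online algorithm is $1$-competitive, even if all needs are $1$ or $K$.*

**Theorem 15.** *Let all sizes be $1$, let $K$ and all needs be powers of two, and let $0\le h<K$. With $K+h$ servers, a deterministic online algorithm has ratio at most $1+\frac{K}{h+1}$, and every randomized online algorithm has ratio at least $\frac{\gamma K}{2(h+1)}$.*

### 7.1 Proof for Theorem 14

**Algorithm Swap.** Sort the jobs by non-decreasing need, and let $S$ be the longest prefix that fits on $2K-2$ servers. If $S$ contains all jobs or has total need at least $K$, process $S$.

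Otherwise, $S$ has total need at most $K-1$, and adding the next job brings the total to at least $2K-1$. So $S$ has total need exactly $K-1$, and every job outside $S$ is wide. In this case, replace one job of $S$ by a wide job and process the resulting set. Its total need lies between $K$ and $2K-2$.

*Proof of part 1.* We use a dominance argument of the kind that proves the optimality of SRPT on one server [9]. For $k\ge0$, let $H_k$ be the total need of the jobs present after the $k$ largest are deleted. Thus $H_k=0$ exactly when at most $k$ jobs are present. We show by induction over arrivals and slots that $H_k\le H_k^*$ for all $k$.

The arrival of a job of need $s$ changes $H_0$ to $H_0+s$. For $k\ge1$, it changes $H_k$ to $\min\{H_k+s,H_{k-1}\}$. These updates preserve the inequalities.

For processing, $\mathsf{OPT}$ satisfies $H_k^*(t^+)\ge(H_k^*(t^-)-K)^+$. It therefore suffices to show that **Swap** satisfies $H_k(t^+)\le(H_k(t^-)-K)^+$. This is clear if at most $k$ jobs remain.

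Suppose that more than $k$ jobs remain. Then a total need of at least $K$ was processed, so it is enough to check that the $k$ largest needs did not change. This is immediate if a prefix was processed. After a swap, all but one of the remaining jobs are wide, so the $k$ largest needs equal $K$ both before and after the slot.

Taking $k=q^*(t)$ gives $q(t)\le q^*(t)$ for all $t$. Now apply (1). ∎

*Proof of part 2.* With fewer than $K$ servers, a wide job cannot be processed. So suppose that $\mathcal A$ has between $K$ and $2K-3$ servers and is $1$-competitive.

For $1\le r\le K$, let $\sigma_r$ consist of one wide job in slot $1$, and $K-1$ narrow jobs in each of the slots $1,\dots,r$. An offline schedule can process the narrow jobs on arrival and the wide job in slot $r+1$. By (1), $\mathcal A$ must therefore have $\mathbb E\sum_tq(t)\le r$ on $\sigma_r$.

We show by induction on $r$ that, almost surely, $\mathcal A$ holds exactly the wide job at the end of each of the slots $1,\dots,r$ of $\sigma_r$. By the induction hypothesis, the earlier slots contribute $r-1$ to $\sum_tq(t)$. At time $r^-$, the algorithm holds the wide job and $K-1$ narrow jobs. These do not all fit, so $q(r)\ge1$. The bound on the expectation then forces $q(r)=1$ almost surely. Processing the wide job would leave at least two narrow jobs, so the remaining job is the wide one.

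On $\sigma_K$, an offline schedule can process the wide job in slot $1$, and $K$ narrow jobs in each of the slots $2,\dots,K$. Enough jobs are available because $t(K-1)\ge(t-1)K$ for $t\le K$. This schedule is empty at the end of slot $K$.

Now append one wide job per slot for $L$ slots. Since $\mathcal A$ can process only one wide job per slot, its flow time is at least $2L$. The optimum is at most $L$ plus a term independent of $L$. For large $L$, this is a contradiction. ∎

### 7.2 Proof for Theorem 15

*Upper bound.* In each slot, apply **RA** on $K$ servers. Sort the unselected jobs by non-decreasing need, and process the longest prefix that fits on the $h$ extra servers. This division of the servers follows algorithm **RA-E** of [1]. The additional processing can only lower $V_{\le x}$, so the proof of Lemma 8 still gives $\Delta_x(t)\le K-1$.

Suppose that $q(t)>0$, and let $y$ be the smallest need present at $t^+$. By (3),

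$$q(t)=\int_y^\infty\frac{V_{\le x}(t^+)}{x^2}\,dx\le q^*(t)+\frac Ky.$$

Let the extra servers process $k\ge0$ jobs. Each has need at most $y$, and a further job of need $y$ does not fit. So $(k+1)y\ge h+1$. Since **RA** processes at least one job, $p(t)\ge k+1\ge(h+1)/y$. Thus $q(t)\le q^*(t)+\frac{K}{h+1}p(t)$ in every slot, and (1) gives the bound.

*Lower bound.* Let $g$ be the smallest power of two greater than $h$. Then $g\le K$ and $g\le2(h+1)$. A set of jobs whose needs are multiples of $g$ fits on $K+h$ servers only if it fits on $K$ servers. On such inputs, the problem is the one without augmentation on $K/g$ servers. If $K/g\ge2$, Theorem 3 gives a ratio of at least $\gamma K/g$. If $K/g=1$, the same bound holds because every ratio is at least $1$. ∎

*Discussion:* The $2K$ servers used in [1] are exactly two more than the minimum for ratio $1$. A constant ratio is much cheaper. For unit sizes and power-of-two needs, $\lfloor\varepsilon K\rfloor$ extra servers give ratio at most $1+1/\varepsilon$, for any $0<\varepsilon<1$.

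## 8 Jobs with unequal sizes

We return to $K$ servers and allow sizes in $\{1,\dots,w_{\max}\}$. We use **SF** from Section 5 in place of the algorithm **RA-Size** of [1]. The latter selects consecutive jobs in volume order, and these need not fill the servers. For example, they do not when $K\ge8$ and the needs alternate between $1$ and $K/2$. Write $\ln^+z=\max\{\ln z,0\}$.

**Theorem 16.** *For power-of-two needs and sizes in $\{1,\dots,w_{\max}\}$, the competitive ratio of **SF** is at most*

$$K\Big(2+\ln^+\frac{2w_{\max}}K\Big)\le5K\ln\Big(2+\frac{w_{\max}}K\Big).$$

**Theorem 17.** *For every power of two $K\ge2$ and every $w_{\max}\ge1$, every randomized online algorithm has competitive ratio at least*

$$\frac K{17}\ln\Big(2+\frac{w_{\max}}K\Big).$$

*This holds even if $w_{\max}$ is known in advance and all needs are $1$ or $K$.*

The proofs are in Appendices B and C.

*Discussion:* A direct comparison of volumes loses $O(K)$ jobs at each of the $\log(Kw_{\max})$ scales of volume. Only the scales between $K$ and $w_{\max}$ matter. Above $w_{\max}$, the excess volume stops growing. Far below $K$, a scale contributes only in slots where many jobs are processed, and $\mathsf{OPT}$ also pays for that processing. The lower bound leaves $\Omega(K)$ jobs at each of many intermediate scales, and then sends wide jobs, which cost $\mathsf{OPT}$ only $1$ per slot.

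## 9 Conclusions

For power-of-two needs, we determined the optimal competitive ratio up to a constant factor for all $K$ and $w_{\max}$. For unit sizes, we found the deterministic ratio exactly, the randomized ratio up to an additive $15$, and the exact number of servers needed to match the offline optimum. The leading constant for unequal sizes remains open, as does the tradeoff between extra servers and the competitive ratio when sizes are unequal.

## References

[1] R. Vaze. Scheduling multi-server jobs is not easy. arXiv preprint, April 2024.

[2] I. Grosof, M. Harchol-Balter, A. Scheller-Wolf. WCFS: a new framework for analyzing multiserver systems. *Queueing Systems* 102, 2022.

[3] I. Grosof, Z. Scully, M. Harchol-Balter, A. Scheller-Wolf. Optimal scheduling in the multiserver-job model under heavy traffic. *Proc. ACM Meas. Anal. Comput. Syst.* 6(3), 2022.

[4] Y. Hong, W. Wang. Sharp waiting-time bounds for multiserver jobs. *Stochastic Systems* 14(4), 2024.

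[5] S. Leonardi, D. Raz. Approximating total flow time on parallel machines. *J. Comput. Syst. Sci.* 73(6), 2007.

[6] A. E. Lyakh. Tight competitive ratios for non-clairvoyant online scheduling with long-term service constraints. arXiv:2612.36838, 2026.

[7] Z. Scully, I. Grosof, M. Harchol-Balter. The Gittins policy is nearly optimal in the M/G/k under extremely general conditions. *Proc. ACM Meas. Anal. Comput. Syst.* 4(3), 2020.

[8] C. A. Phillips, C. Stein, E. Torng, J. Wein. Optimal time-critical scheduling via resource augmentation. *Proc. STOC*, 1997.

[9] D. R. Smith. A new proof of the optimality of the shortest remaining processing time discipline. *Operations Research* 26(1), 1978.

## Appendix A: Proof of Theorem 3

Let $\mathcal A$ be $c$-competitive. Take $D$ from Lemma 4, and put $Z=D\bmod K$. Exactly $\min\{Z,B\}$ of the values $m\in\{K-B,\dots,K-1\}$ satisfy $Z+m\ge K$. Therefore

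$$\sum_{m=K-B}^{K-1}\big((Z+m)\bmod K\big)=BK-\frac{B(B+1)}2+BZ-K\min\{Z,B\}\ge BK-\frac{B(B+1)}2-(K-B)Z.$$

Add (4) for these $B$ values of $m$ to $K-B$ times (5). The terms in $\mathbb EZ$ cancel, leaving

$$K+BK-\frac{B(B+1)}2\le c(K+B)+K^2\delta.$$

Since $1-\gamma=\beta$ and $\gamma=\beta^2/2$, the left side equals

$$\gamma K(K+B)+K-\frac B2-\frac{(B-\beta K)^2}2.$$

This is at least $\gamma K(K+B)$, because $B<K$ and $|B-\beta K|<1$. Letting $\delta\to0$ gives $c\ge\gamma K$. ∎

## Appendix B: Proof for Theorem 16

Put $\lambda=\ln^+(2w_{\max}/K)$. The first lemma is a volume comparison in the style of [3, 5]. The second charges the excess number of jobs to the number of jobs being processed.

**Lemma 18.** *Under **SF**, $\Delta_x(t)\le K\min\{x,2w_{\max}\}$ for all $t$ and all $x>0$.*

**Lemma 19.** *Under **SF**, $n(t)\le n^*(t)+(2K-1+K\lambda)\,p(t)$ for all $t$.*

*Proof of Theorem 16.* Sum Lemma 19 over $t$. By (1), $F_{\mathbf{SF}}\le K(2+\lambda)F_{\mathsf{OPT}}$. The second bound follows from $\lambda\le\ln2+\ln(2+w_{\max}/K)$ and $2+\ln2\le4\ln2$. ∎

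*Proof of Lemma 18.* We use induction on $t$. The jobs with volume at most $x$ at $t^-$ form a prefix $S$ of the order used by **SF**.

*Case I: $S$ has total need at least $K$.* Then $M(t)\subseteq S$, so all $K$ servers work on $S$ and no other job changes its volume. Hence $V_{\le x}$ drops by exactly $K$, and (2) gives $\Delta_x(t)\le\Delta_x(t-1)$.

*Case II: $S$ has total need less than $K$.* Then $S\subseteq M(t)$. A job with volume at most $x$ at $t^+$ either belongs to $S$ or was just processed, so it belongs to $M(t)$. This set has at most $K$ jobs and total need less than $2K$. Hence $\Delta_x(t)\le V_{\le x}(t^+)\le\min\{Kx,2Kw_{\max}\}$. ∎

*Proof of Lemma 19.* If the jobs present have total need less than $K$, then $n(t)=p(t)$ and the claim holds.

Otherwise, let $y$ be the largest volume in $M(t)$ at $t^-$. The need of a job is at most its volume, so each processed job occupies at most $y$ servers. All servers are occupied, and thus $y\ge z$, where $z=K/p(t)$.

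Split the integral (3), taken at time $t^-$, at the point $y$. At most $K-1$ jobs have volume less than $y$, and each contributes at most $1$ to the integral over $(0,y)$. By (2) and Lemma 18,

$$n(t)\le K-1+n^*(t)+K\int_z^\infty\frac{\min\{x,2w_{\max}\}}{x^2}\,dx.$$

The last integral equals $1+\ln(2w_{\max}/z)$ if $z\le2w_{\max}$, and it is less than $1$ otherwise. In both cases it is at most

$$1+\ln^+\frac{2w_{\max}\,p(t)}K\le1+\lambda+\ln p(t)\le\lambda+p(t).$$

So $n(t)\le n^*(t)+K-1+K\lambda+Kp(t)$. The lemma follows because $p(t)\ge1$. ∎

## Appendix C: Proof for Theorem 17

The construction uses phases of geometrically decreasing length, following Leonardi and Raz [5]. We apply Lemma 1 with narrow jobs inside each phase, and with wide jobs after the last phase. The second application produces the factor $K$.

Let $\mathcal A$ be $c$-competitive. Then $c\ge1$, and $c>K/4$ by Theorem 3. Put $x_0=\lceil12c\rceil$, so that $3K\le x_0\le13c$. Let $N\ge0$ be the smallest integer with $2x_07^N>w_{\max}$. We claim that

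$$N\le4c/K. \tag{9}$$

This is trivial for $N=0$, so assume that $N\ge1$.

**Input.** There are $N$ consecutive phases, with parameters $x=7^{N-1}x_0,\dots,7x_0,x_0$. A phase with parameter $x$ has $3x$ slots and the following arrivals:

- in its first slot, $K/2$ *long* jobs of need $1$ and size $2x\le w_{\max}$;
- in each of its first $2x$ slots, $K$ narrow jobs.

Let $T$ be the last slot of the last phase.

An offline schedule can finish each phase within that phase. For $2x$ slots, it processes the long jobs together with $K/2$ narrow jobs per slot. It processes the other $Kx$ narrow jobs in the last $x$ slots.

**Long jobs receive little early service.** Fix a phase with parameter $x$, and let $\tau$ be its $2x$-th slot. For a long job $j$ of this phase, let $z_j$ be the number of slots in which $\mathcal A$ processes $j$ up to $\tau^+$. The narrow jobs of the phase would by themselves fill all servers for these $2x$ slots. So at least $\sum_jz_j$ of them remain at $\tau^+$.

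Another offline schedule finishes the earlier phases as above, and then processes the narrow jobs of this phase on arrival. It has $K/2$ jobs at $\tau^+$. Apply Lemma 1 to the input truncated after slot $\tau$, with $s=1$ and $b=K/2$. This gives

$$\mathbb E\sum_jz_j\le\frac{3cK}2. \tag{10}$$

Since $\mathcal A$ is online, (10) also holds on the whole input.

**Long jobs survive until the end.** After slot $\tau$, at most $x+3x(7^{-1}+7^{-2}+\cdots)=3x/2$ slots remain until $T^+$. So a long job $j$ of the phase has volume $v_j\ge x/2-z_j$ at $T^+$, where finished jobs have volume $0$. Since $x/2\ge K$,

$$\min\{v_j,K\}\ge K\Big(1-\frac{2z_j}x\Big).$$

Sum over the $K/2$ long jobs of the phase. By (10) and $x\ge12c$,

$$\mathbb E\sum_j\min\{v_j,K\}\ge K\Big(\frac K2-\frac{3cK}x\Big)\ge\frac{K^2}4.$$

Now sum over the phases, and apply Lemma 1 at $T^+$ with $s=K$ and $b=0$. We obtain $NK^2/4\le cK$, which is (9).

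**Solving for $c$.** Let $u=c/K>1/4$. By (9) and the choice of $N$, we have $w_{\max}/K<26u\cdot7^{4u}$. For $u\ge1/4$, both $2+26u\le34u\le e^{9u}$ and $7^{4u}\le e^{8u}$ hold. Therefore

$$2+\frac{w_{\max}}K\le(2+26u)\,7^{4u}\le e^{17u}.$$

Taking logarithms gives $c\ge\frac K{17}\ln(2+w_{\max}/K)$. ∎
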